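# A Proof of the Two-Wave Scaling Law for Long Spatially Coupled LDPC Chains Over the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a finite-length scaling law for the regular semi-structured spatially coupled LDPC ensemble with degrees $3\le d_{\mathsf v}<d_{\mathsf c}$ over the binary erasure channel. The component length $N$ and the chain length $L$ both grow, and the number of iterations is unlimited. Let $z=\sqrt N(\epsilon^*-\epsilon)/\sigma>0$, where $\epsilon^*$ is the threshold and $\sigma$ is a constant that we express through fixed points of density evolution. Assume $\ln\ln N\ll z^2\le(2d_{\mathsf v}-4-c)\ln N$ for some $c>0$. We show that a decoding wave stalls at a rate $p=e^{-(1+o(1))z^2/2}$ per position. With a window of size $W>\lceil\ln^2N\rceil$, the frame error rate is $(1+o(1))[1-(1+pW)e^{-pL}]$ up to an error-floor term, provided that $L$, and $L-W$ if it is nonzero, exceed a fixed positive power of $1/p$. This establishes the two-wave law of Sokolovskii, Graell i Amat, and Brännström in this regime. It also locates the waterfall of long chains and shows that, on short chains above the error floor, window decoding halves the error exponent. The subexponential factor in $p$ is not determined.

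## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1], [2] owe their excellent thresholds [3] to decoding waves. Belief propagation (BP) succeeds first at a terminated end of the chain, and the decoded region then grows inward. Full BP decoding has one wave from each end. A sliding window decoder [4] has only one until its last window. When the component length $N$ is finite, a wave can stall even below the threshold. The frequency and the consequences of these stalls govern the choice of $N$, the chain length $L$, and the window size $W$.

For uncoupled ensembles over the binary erasure channel (BEC), Amraoui *et al.* [5] proved a Gaussian scaling law. Dembo and Montanari [6] proved its refinement for Poisson ensembles. Both works treat a process of fixed dimension with an isolated critical point. Olmos and Urbanke [7] observed that the decoder of a coupled chain is nearly critical throughout the journey of the waves, and they modeled the number of degree-one check nodes (CNs) by an Ornstein-Uhlenbeck process. Sokolovskii, Graell i Amat, and Brännström [8] let the two waves fail independently. This led them to an Erlang law for full BP decoding and a two-phase law for window decoding, later extended to a limited number of iterations [9]. A recent account is given in [10]. These laws match simulations well, but they are models. To our knowledge, none of them has been proved.

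In this paper, we prove the two-wave law for all degrees $3\le d_{\mathsf v}<d_{\mathsf c}$, together with the Gaussian form of the stall exponent predicted in [7]. The exponent is given by a formula that needs neither covariance evolution nor simulation. We make no unproved assumption on the waves. In particular, we do not assume that the critical wave profile is unique or nondegenerate. The result is asymptotic and requires unlimited iterations, windows longer than $\lceil\ln^2N\rceil$, and a gap to the threshold in the range (7) below.

The proof shows that a stalled decoder must be close to a stationary profile of density evolution. One martingale attached to that profile decides whether the wave passes, and its variance turns out not to depend on the decoding schedule. Our description of peeling is a variant of the death-process approach of Janson and Luczak [11]. Counting clusters of rare events by one marked member is a standard device of extreme value theory [12]. Deterministic waves of coupled recursions were studied in [13], and in [14] for the Poisson analogue of our recursion.

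## II. Preliminaries

We write $l=d_{\mathsf v}$, $r=d_{\mathsf c}$, $n=lN$, and $\langle i\rangle=\{i,\dots,i+l-1\}$. Limits are taken as $N\to\infty$ with $r\mid n$. The letters $c,C$ denote positive constants that may change from line to line.

We build the ensemble of [7], [8] on all of $\mathbb Z$. Block $i$ has $N$ variable nodes (VNs), each with one half-edge at every position in $\langle i\rangle$. Position $j$ has $n/r$ CNs with $r$ sockets each. At each position, sockets and half-edges are matched by an independent uniform bijection. Each VN is erased independently with probability $\epsilon$. Declaring all VNs outside blocks $1,\dots,L$ known gives the terminated ensemble. All probabilities are over the ensemble and the channel.

With unlimited iterations, BP is equivalent to peeling [15]. We use three *runs* of the peeling decoder. In each of them, the VNs outside blocks $u,\dots,v$ are known.

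- In the terminated run $[u,v]$, the *usable* CN positions are $u,\dots,v+l-1$.
- In the truncated run $[u,v\rangle$, they are $u,\dots,v$.
- The run $\langle u,v]$ is the mirror image of the truncated run.

The residual of a run, written $\mathcal K[u,v]$ and so on, is the largest set of unknown VNs that meets no usable CN exactly once. It does not depend on the schedule. We use the following consequence repeatedly.

**(M)** If a set of erased VNs has first block $u$ and meets no CN at positions up to $v\ge u$ exactly once, then $\mathcal K[u,v\rangle$ meets block $u$.

For $u=1,\dots,L-W$, the window decoder uses positions $u,\dots,u+W-1$ and then decides block $u$. Its last window uses all remaining CNs. It succeeds if and only if $\mathcal K[u,u+W-1\rangle$ misses block $u$ for each $1\le u\le L-W$, and $\mathcal K[L-W+1,L]=\emptyset$. Its frame error rate (FER) is $P_{\mathsf f}^{(L,W)}$. Full BP decoding is the case $W=L$.

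Let $R=\lceil\ln^2N\rceil$; fractions of $R$ are rounded. Define the *stalls*

$$S_u=\{\mathcal K[u,u+R\rangle\text{ meets block }u\},\qquad S'_v=\{\mathcal K\langle v-R,v]\text{ meets block }v\}.$$

Let $X$ be the first $u\ge1$ for which $S_u$ occurs. The *stall rate* is $p=\Pr\{X=R+1\}$. It does not depend on $L$ or $W$.

### A. Density Evolution

Let $h(b)=1-(1-b)^{r-1}$. Density evolution acts on $a\in[0,1]^{\mathbb Z}$ by the monotone map

$$T_\epsilon(a)_j=h(\epsilon B_j(a)),\qquad B_j(a)=\frac1l\sum_{i:\,j\in\langle i\rangle}\ \prod_{k\in\langle i\rangle\setminus\{j\}}a_k. \tag{1}$$

For the terminated chain, $a$ is held at zero outside $[1,L+l-1]$. We write $\epsilon^*$ for the limit of the resulting BP thresholds as $L\to\infty$.

On constant sequences, $T_\epsilon$ acts as $f_\epsilon(x)=h(\epsilon x^{l-1})$. The following facts are standard [3], [16]. Up to the uncoupled threshold $\epsilon_{\mathsf{BP}}$, we have $f_\epsilon(x)\le x$ for all $x$. For $\epsilon_{\mathsf{BP}}<\epsilon<1$, there are exactly three fixed points $0<a_{\mathsf u}<a_+<1$. Moreover, $f_\epsilon(x)>x$ exactly on $(a_{\mathsf u},a_+)$, and $f_\epsilon'(a_+)<1$.

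Since $l\ge3$, we can fix $\eta>0$ such that, for all $\epsilon\le 1$,

$$m:=\max_{|k-j|<l}a_k\le2\eta\quad\Longrightarrow\quad T_\epsilon(a)_j\le \frac m2\ \text{ and }\ \sum_k\partial_kT_\epsilon(a)_j\le\frac12. \tag{2}$$

If $\sup a<1$ and $y$ is bounded, Taylor's formula and $DT_\epsilon\ge0$ give, uniformly in the position as $\theta\downarrow0$,

$$T_{\epsilon+\theta\beta}\big((a+\theta y)_+\big)\ge T_\epsilon(a)+\theta\big(DT_\epsilon(a)y+\beta\,\partial_\epsilon T_\epsilon(a)\big)-O(\theta^2). \tag{3}$$

### B. Finite-Length Scaling in [7] and [8]

In [8], each wave travels an exponentially distributed distance, and the two distances are independent. Write $p$ for their rate and disregard boundary corrections. The predicted probability of success is then $e^{-p(L-W)}\cdot(1+pW)e^{-pW}$. Following [7], the rate comes from an Ornstein-Uhlenbeck hitting time. Thus $\ln(1/p)$ is asymptotically proportional to $N(\epsilon^*-\epsilon)^2$, with a constant that is estimated numerically.

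## III. The Scaling Law

### A. Critical Fronts and the Main Result

A *subsolution at $\epsilon$* is a nonzero $a\in[0,1]^{\mathbb Z}$ such that $a\le T_\epsilon(a)$ and $a_j\le2\eta$ for all sufficiently negative $j$. A subsolution at $\epsilon^*$ is a *critical front*. For a critical front $\bar a$, let

$$\bar b_j=\epsilon^*B_j(\bar a),\qquad \bar\pi_i=\prod_{j\in\langle i\rangle}\bar a_j,\qquad P=DT_{\epsilon^*}(\bar a),\qquad t=\partial_\epsilon T_{\epsilon^*}(\bar a).$$

**Lemma 1.**

*(a) We have $\epsilon_{\mathsf{BP}}<\epsilon^*<1$, and $\epsilon^*$ is the smallest $\epsilon$ at which a subsolution exists.*

*(b) Every critical front is a fixed point of $T_{\epsilon^*}$ and increases strictly from $0$ to $a_+$.*

*(c) There is a unique positive summable $\psi$ with $\psi P=\psi$ and $\psi\cdot t=1$. The vector $\phi_j=h'(\bar b_j)\psi_j$ satisfies $P\phi=\phi$.*

*(d) If $g$ is bounded and $\psi\cdot g>0$, then $\inf_j((P-I)y+g)_j>0$ for some bounded $y$.*

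Put

$$\alpha_i=\frac{\bar\pi_i}{l}\sum_{j\in\langle i\rangle}\frac{\phi_j}{\bar a_j},\qquad \kappa_j=\bar a_j\psi_j+\bar b_j\phi_j. \tag{4}$$

Since $\partial_kB_j=\partial_jB_k$, the equations $\psi\cdot t=1$ and $\psi P=\psi$ read

$$\sum_i\alpha_i=1,\qquad \epsilon^*\sum_{i:\,j\in\langle i\rangle}\alpha_i=\kappa_j. \tag{5}$$

The scaling constant is $\sigma^2=\sup_{\bar a}\sigma^2(\bar a)$, where the supremum is over the critical fronts and

$$\sigma^2(\bar a)=\frac1l\sum_j\phi_j\Big[(\bar a_j-\bar b_j)\psi_j+\bar b_j\kappa_j\Big]-\epsilon^{*2}\sum_i\alpha_i^2. \tag{6}$$

As a consistency check, the analogue of (6) for a single uncoupled position is $\epsilon_{\mathsf{BP}}^2\frac{l-1}{l}(1/\bar b-1/\bar a)$. This is the known scaling variance of a regular ensemble [16].

**Theorem 1.** *Let $3\le l<r$. Then $0<\sigma^2<\infty$. Let $\epsilon=\epsilon^*-\sigma z/\sqrt N$, where $z>0$ and*

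$$\frac{z^2}{\ln\ln N}\to\infty,\qquad \limsup\frac{z^2}{2\ln N}<l-2. \tag{7}$$

*Then $p=e^{-(1+o(1))z^2/2}$. Suppose further that $R<W\le L$ and that, for some fixed $c>0$, we have $L\ge p^{-c}$ and either $W=L$ or $L-W\ge p^{-c}$. Then*

$$P_{\mathsf f}^{(L,W)}=(1+o(1))\Big[1-(1+pW)e^{-pL}\Big]+O\big(LN^{2-l}\ln^4N\big). \tag{8}$$

The last term accounts for small stopping sets.

**Corollary 1.** *Let $R<W\le L$.*

*(a) Suppose $\ln L/\ln\ln N\to\infty$ and $\limsup\ln L/\ln N<l-2$. Let $\epsilon=\epsilon^*-\vartheta\sigma\sqrt{2\ln L/N}$ with $\vartheta>0$ fixed. Then the FER tends to $1$ if $\vartheta<1$, and to $0$ if $\vartheta>1$.*

*(b) Assume (7), $z^2\le(l-2)\ln N$, and $6R\le L\le e^{o(z^2)}$. Then*

$$P_{\mathsf f}^{(L,L)}=e^{-(1+o(1))z^2},\qquad P_{\mathsf f}^{(L,W)}=e^{-(1+o(1))z^2/2}\quad\text{for } W<L.$$

*(c) Assume (7), $pL\to\lambda\in(0,\infty)$, and $W/L\to\omega$. Then the FER tends to $1-(1+\omega\lambda)e^{-\lambda}$. Under full BP decoding, the block error rate tends to $1+e^{-\lambda}-2(1-e^{-\lambda})/\lambda$. The bit error rate tends to $\epsilon^*a_+^l$ times this value, with $a_+$ taken at $\epsilon^*$.*

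### B. Proof of Lemma 1

Let $\epsilon^\circ$ be the infimum of the $\epsilon\le 1$ that admit a subsolution, or $1$ if there are none. A nonzero limit of density evolution on a terminated chain is a subsolution. Together with the capacity bound, this gives $\epsilon^\circ\le\epsilon^*\le l/r<1$. We prove the lemma with $\epsilon^\circ$ in place of $\epsilon^*$, and then show that the two are equal.

*Existence.* By (2), a subsolution tends to zero exponentially fast at $-\infty$. Its running maximum $j\mapsto\max_{k\le j}a_k$ is again a subsolution, because $T_\epsilon$ is monotone and commutes with shifts. The limit $a_\infty$ of the running maximum satisfies $a_\infty\le f_\epsilon(a_\infty)$, so $a_\infty>2\eta$. We may therefore take nondecreasing subsolutions with $a_{-1}\le\eta\le a_0$. A pointwise limit of these as $\epsilon\downarrow\epsilon^\circ$ is a subsolution at $\epsilon^\circ$.

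*The right limit.* Let $a$ be a nondecreasing subsolution at $\epsilon^\circ$, and write $f=f_{\epsilon^\circ}$ and $T=T_{\epsilon^\circ}$. Suppose that $f(x)\le x$ on $[0,a_\infty]$. Then

$$\epsilon^\circ a_j^{l-1}\le h^{-1}(a_j)\le\epsilon^\circ B_j(a).$$

By the inequality of arithmetic and geometric means, $a_j^{l-1}$ is at most a fixed symmetric average of the $a_k^{l-1}$ with $0<|k-j|<l$. A bounded subharmonic function of an irreducible recurrent walk is constant, and $a$ is not. Hence $\epsilon^\circ>\epsilon_{\mathsf{BP}}$ and $a_{\mathsf u}<a_\infty\le a_+$.

*Rigidity.* Let $a$ be any positive subsolution at $\epsilon^\circ$ with a limit $a_\infty\in(a_{\mathsf u},a_+]$, and let $P=DT(a)$. For bounded $g$, apply the Hahn-Banach theorem to $g+(P-I)\ell^\infty$ and the open cone of sequences with positive infimum. One of the following holds:

1. We have $\inf((P-I)y+g)>0$ for some bounded $y$.
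2. There is a nonzero positive functional $\psi$ on $\ell^\infty$ with $\psi P=\psi$ and $\psi(g)\le0$.

Take $g=T(a)-a\ge0$. In case 1, (3) makes $(a+\theta y)_+$ a subsolution at some $\epsilon<\epsilon^\circ$, which is impossible. So case 2 holds, and $\psi(g)=0$.

Let $m_\pm=\lim_{J\to\infty}\psi(\mathbf 1_{\{\pm j>J\}})$. The matrix $P$ is banded, and its row sums tend to $0$ at $-\infty$ and to $f'(a_\infty)$ at $+\infty$. Hence $m_-=0$ and $m_+=f'(a_\infty)m_+$. Also $(f(a_\infty)-a_\infty)m_+\le\psi(g)=0$. Whether $a_\infty=a_+$ or not, we get $m_+=0$. Thus $\psi$ is a summable sequence. Since $P_{j,j\pm1}>0$, it is positive. Therefore $g=0$ and $a_\infty=a_+$.

Suppose a nondecreasing subsolution at $\epsilon^\circ$ had zero entries. We could raise them one at a time, from right to left, to positive values that lie strictly below $T(a)_j$ and tend to zero. This would give a positive subsolution with $g\ne0$, which we have just excluded.

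The running maximum of any subsolution at $\epsilon^\circ$ is therefore a positive fixed point. If two adjacent entries of it were equal, strict monotonicity of $T$ would propagate the equality along the whole line. So the running maximum increases strictly, and it equals the subsolution itself. This proves (b) and the existence of $\psi$.

*Parts (c) and (d).* The identity $P\phi=\phi$ follows from $\partial_kB_j=\partial_jB_k$. If $\nu$ is summable and $\nu P=\nu$, then $|\nu|\le|\nu|P$, and pairing with $\phi$ forces equality. So $\nu_0=0$ implies $\nu=0$, which gives uniqueness. For (d), any functional in case 2 is summable by the argument above. It is thus a positive multiple of $\psi$, and $\psi\cdot g>0$ leaves only case 1.

*Equality of the thresholds.* Apply (d) to $g=t$, and let $x$ be the running maximum of $(\bar a+\theta y)_+$ for small $\theta>0$. By (3), $x_j\le T_{\epsilon^\circ+\theta}(x)_j-c\theta$ wherever $x_j>0$. Far to the left, $T_{\epsilon^\circ+\theta}(x)_j=O(\theta^2)$, so $x$ vanishes there. Since $x$ converges at $+\infty$, the sequence $\min(x_j,x_{D-j})$ is a finitely supported subsolution at $\epsilon^\circ+\theta$ for large $D$. Density evolution on a long chain stays above a shift of it. Hence $\epsilon^*\le\epsilon^\circ+\theta$. ∎

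From now on $a_{\mathsf u}$ and $a_+$ are taken at $\epsilon^*$. Let $\mathcal F$ be the set of critical fronts with $\bar a_{-1}\le\eta\le\bar a_0$. Every critical front is a shift of one in $\mathcal F$, and $\mathcal F$ is compact under pointwise convergence.

On $\mathcal F$ we have $\bar a_j\ge c$ for $j>-l$. Summing $\psi=\psi P$ and using (2), (4), and (5) gives

$$\|\psi\|_1\le\tfrac12\|\psi\|_1+C\sum_j\kappa_j=\tfrac12\|\psi\|_1+Cl\epsilon^*.$$

Hence $\sigma^2<\infty$.

### C. Perturbations of a Critical Front

The function $(l-1)bh'(b)/h(b)$ is decreasing, and it equals $f'_{\epsilon^*}(a_+)<1$ at $b=\epsilon^*a_+^{l-1}$. Fix $a_-\in(a_{\mathsf u},a_+)$ and $\rho<1$ such that

$$(l-1)\,bh'(b)/h(b)\le\rho\qquad\text{for } b\ge\epsilon^*a_-^{l-1}-c. \tag{9}$$

Let $\epsilon$ be near $\epsilon^*$. Then $f_\epsilon(a_-)\ge a_-+c$. Since $B_j$ is homogeneous of degree $l-1$, we also have

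$$|\ln T_\epsilon(x)_j-\ln T_\epsilon(x')_j|\le\rho\max_{|k-j|<l}|\ln x_k-\ln x'_k| \tag{10}$$

whenever the entries involved are at least $a_-$.

The next lemma says that a small perturbation $e$ stops the wave according to the value of $\psi\cdot e$.

**Lemma 2.** *Fix $\bar a\in\mathcal F$ and $A>0$. Consider a sequence of triples $(\delta,x,e)$ with $\delta\downarrow0$, $x\in[0,1]^{\mathbb Z}$, $|e_j|\le A\delta$, and $e/\delta\to\hat e$ pointwise. Put $\epsilon=\epsilon^*-\delta$.*

*(i) Suppose that $x\to\bar a$ pointwise, that $x_j\le\eta$ for $j<0$, and that $x_j\le T_\epsilon(x)_j+e_j$ for all $j\le D$, where $D/\ln(1/\delta)\to\infty$. Then $\psi\cdot\hat e\ge1$.*

*(ii) Suppose that $x_0\le\bar a_0$ and that, for each fixed $j$, eventually $x_j\ge\bar a_j-A\delta$ and $x_j\ge T_\epsilon(x)_j+e_j$. Then $x\to\bar a$ pointwise and $\psi\cdot\hat e\le1$.*

*Proof.* (i) By (2), $\sup_{j\le-J}x_j\le C2^{-J/l}+2A\delta$. We can therefore let $D'\le D/2$ tend to infinity so slowly that $\sup_{j\le D'}|x_j-\bar a_j|\to0$.

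We replace the part of $x$ beyond $D'$. Put $A_1=A/a_-$. Let $\tilde x_j=x_j$ for $j\le D'$, and for $j>D'$ let $\tilde x_j\in[a_-,1]$ solve

$$\tilde x_j=\min\{1,e^{A_1\delta}T_\epsilon(\tilde x)_j\}.$$

By the contraction (10), this solution exists and tends uniformly to $a_+$ on $j>D'$. So $\tilde x\to\bar a$ uniformly, and the cutoff at $1$ is eventually inactive.

Let $\Delta_j=(\ln x_j-\ln\tilde x_j)_+$ for $j>D'$, and $\Delta_j=0$ otherwise. For $D'<j\le D$ we have $x_j\le e^{A_1\delta}T_\epsilon(\max(x,\tilde x))_j$. By (10), $\Delta_j\le\rho\max_{|k-j|<l}\Delta_k$. As $\Delta$ is bounded, $\Delta_j\le C\rho^{(D-j)/l}=o(\delta)$ for $j\le D'+l$.

Fix $J$, and let $g$ equal $\hat e$ on $[-J,J]$ and $2A_1$ elsewhere. We have shown that, uniformly in the position,

$$\tilde x\le T_\epsilon(\tilde x)+\delta g+o(\delta).$$

If $\psi\cdot\hat e<1$, choose $J$ and $\gamma>0$ with $\psi\cdot g<1-\gamma$. Lemma 1(d) gives a bounded $y$ with $\inf((P-I)y+(1-\gamma)t-g)>0$. By (3), $(\tilde x+\delta y)_+$ is eventually a subsolution at $\epsilon^*-\gamma\delta$. This contradicts Lemma 1(a).

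(ii) Suppose $x_j\le\bar a_j+O(\delta)$. Then $T_\epsilon(x)_j\le\bar a_j+O(\delta)$. All nearby entries are at least $\bar a_k-A\delta$, and $\partial_{j\pm1}T_\epsilon(\cdot)_j$ is bounded away from zero on that region. Hence $x_{j\pm1}\le\bar a_{j\pm1}+O(\delta)$.

By induction from $j=0$, each coordinate of $(x-\bar a)/\delta$ is bounded. A subsequential pointwise limit $u$ satisfies $u\ge-A$ and $u\ge Pu+\hat e-t$.

If $\psi\cdot\hat e>1$, Lemma 1(d) gives a bounded $y$ such that $v=u-y$ satisfies $v\ge Pv+\gamma$ with $\gamma>0$. The sequence $v$ is bounded below, and the row sums of $P$ have limits smaller than $1$. So $\liminf v_j>0$ at both ends of the line. Since $\phi_j\to0$ there, $v_j/\phi_j$ attains a minimum $\mu$. At the minimizer, $0=(v-\mu\phi)_j\ge(P(v-\mu\phi))_j+\gamma>0$, a contradiction. ∎

## IV. The Probability That a Wave Stalls

Throughout this section, $\epsilon=\epsilon^*-\delta$ with $\delta>0$ and $\ln\ln N\ll N\delta^2=O(\ln N)$.

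We use Freedman's inequality [17]. Let $M$ be a martingale with $M_0=0$, increments bounded by $b$, and predictable quadratic variation $\langle M\rangle$. The probability that $M\ge x$ and $\langle M\rangle\le v$ hold at some common time is at most $\exp(-x^2/(2v+2bx))$.

### A. Peeling as Perturbed Density Evolution

We expose the graph during a run. Let $E_j$ be the number of unmatched sockets at position $j$. There are two elementary steps.

- A *push* at $j$ matches a half-edge of a known VN to a uniform unmatched socket.
- A *pull* at $j$ matches the socket of a usable degree-one CN to a uniform unmatched half-edge. The VN of that half-edge becomes known.

We first reveal the erasures and push the half-edges of all known VNs. Each *iteration* then consists of one pull and the $l-1$ pushes of the recovered VN. The schedule may depend on anything already exposed. By default we pull the first available CN in a fixed order, mirrored for the runs $\langle u,v]$.

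Each position $u\le j\le v+l-1$ of the run has two *clocks* $a_j$ and $b_j$, both starting at $1$. A pull at $j$ multiplies $a_j$ by $1-1/E_j$, and a push does the same to $b_j$. Here $E_j$ is taken before the step. Thus, exactly,

$$E_j=na_jb_j.$$

We put $a_j=0$ at all other positions. Let $\pi_i=\prod_{j\in\langle i\rangle}a_j$, and let $V_i$ be the number of unknown VNs in block $i$.

For $2\le m\le r$, let $F_{j,m}$ be the sum of $d(d-1)\cdots(d-m+1)$ over the residual degrees $d$ of the CNs at position $j$. The number of unmatched sockets in CNs of degree at least two is

$$H_j=\sum_{m=2}^r\frac{(-1)^m}{(m-1)!}F_{j,m}.$$

Let $\hat F_{j,m}$ be the initial value $F_{j,m}(0)$ multiplied by $(1-m/E_j)_+$ at each push at $j$. Call $j$ *live* if $E_j\ge C_0N\zeta^2$, where $C_0$ is a large constant and $\zeta$ is the parameter of the next lemma.

**Lemma 3.** *Let $N\zeta^2\to\infty$ with $N\zeta^2\le\ln^3N$. For a run on $D$ blocks, there is an event $\mathcal G(\zeta)$, whose complement has probability at most $CDe^{-N\zeta^2}\ln N$, on which the following hold. The constants do not depend on $\zeta$.*

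*(a) At all times after the erasures are revealed,*

$$|V_i/N-\epsilon\pi_i|\le C(\zeta\sqrt{\pi_i}+\zeta^2),\qquad |F_{j,m}-\hat F_{j,m}|\le CN(\zeta b_j+\zeta^2).$$

*(b) Between iterations, $a_j\ge T_\epsilon(a)_j-C\zeta$ at every position of the run. At live positions,*

$$|b_j-\epsilon B_j(a)|\le C\zeta,\qquad |H_j/n-b_jh(b_j)|\le C(\zeta b_j+\zeta^2).$$

*(c) At the end of the run, let $x_j=a_j$ at live positions and $x_j=0$ elsewhere. Then $|x_j-T_\epsilon(x)_j|\le C\zeta$ at every usable position.*

*Proof.* (a) Let $U$ be $V_i$ or $F_{j,m}$. It is nonincreasing and has bounded jumps. At each step, $\mathbb E[U'\mid\text{past}]=(1-\beta)U$ with a predictable $\beta$. For $V_i$, $\beta=1/E_j$ at a pull at $j\in\langle i\rangle$. For $F_{j,m}$, $\beta=\min(1,m/E_j)$ at a push at $j$. At other steps $\beta=0$. Put $\hat U=U(0)\prod(1-\beta)$ and $y=N\zeta^2$.

Let $\mu$ be a power of two with $C_1y\le\mu\le U(0)$. Stop the martingale $U/\hat U$ when it leaves $[1/2,2]$, or just before $\hat U$ would fall below $\mu$. Since $\beta U\le C$, the compensator $\hat U$ moves by at most $C$ per step. The martingale increments are therefore at most $C/\mu$. Their conditional variances are at most $C(1/\hat U'-1/\hat U)$, and these sum to at most $C/\mu$.

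By Freedman's inequality, $|U/\hat U-1|\le C\sqrt{y/\mu}\le1/4$ throughout, except with probability $2e^{-y}$, provided that $C_1$ is large. Take a union over the $O(\ln N)$ values of $\mu$. Once $\hat U$ is below the smallest of them, monotonicity gives $U\le Cy$. Hence $|U-\hat U|\le C(\sqrt{y\hat U}+y)$ at all times. To conclude, use Hoeffding's bound for $V_i(0)$ and the inequality $\hat F_{j,m}\le CNb_j^2$.

(b) Fix a live $j$ and drop the index. The values of $E$ at successive pushes are distinct integers, so

$$\hat F_m=F_m(0)\,b^m\,(1+O(1/E)). \tag{11}$$

It follows that $H/n=bh(b)+O(\zeta b+\zeta^2+b^2/E)$. Now $H\le E$, $h(b)\ge b$, and $\zeta^2\le Cab$. These give $b^2\le Cab$. Thus $b\le Ca$, $a\ge c\zeta$, and $b^2/E\le C/n$, which proves the bound on $H$.

Between iterations, $E_j=\sum_{i:j\in\langle i\rangle}V_i$. By (a),

$$|ab-\epsilon aB|\le C(\zeta\sqrt{aB}+\zeta^2).$$

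For large $C_0$ this implies $aB\le Cab$. Dividing by $a$ gives $|b-\epsilon B|\le C\zeta$.

If $b\ge\zeta$, then $H\le E$ gives $a\ge h(b)-C\zeta$. If $b<\zeta$, the same inequality is trivial. This proves $a_j\ge T_\epsilon(a)_j-C\zeta$ while $j$ is live. Every position of the run is live before the first iteration. At its last live time, $b^2\le Cab\le C\zeta^2$, so $T_\epsilon(a)_j\le C\zeta$. The clocks only decrease, so this remains true afterward.

(c) At the end, $H_j=E_j$ at usable positions. If $j$ is also live, then $a_jb_j\le F_{j,2}/n\le C(b_j^2+\zeta^2)$, which forces $b_j\ge\zeta$ when $C_0$ is large. By (b), $|a_j-T_\epsilon(a)_j|\le C\zeta$.

If $\langle i\rangle$ contains a position that is not live, then $\pi_i\le C\zeta^2$ by (a). Replacing $a$ by $x$ therefore changes $B_j$ by at most $C\zeta^2/a_j\le C\zeta$. If $j$ is not live, then $x_j=0$ and $T_\epsilon(x)_j\le T_\epsilon(a)_j\le C\zeta$. ∎

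At live positions with $b_j\ge\zeta$, define $e_j=H_j/(nb_j)-T_\epsilon(a)_j$. On $\mathcal G(\zeta)$, between iterations,

$$|e_j|\le C\zeta,\qquad a_j\ge T_\epsilon(a)_j+e_j. \tag{12}$$

At the end of the run, the second relation is an equality at usable positions.

### B. The Martingale of a Front

**Lemma 4.** *Fix a critical front $\bar a$ and $A,\gamma>0$, and put $\zeta^2=A\delta^2$. There is a martingale $M$ with $M_0=0$ and increments $O(1/N)$, which changes only at steps within a bounded distance of position $0$, with the following property.*

*Take any sequence of outcomes in $\mathcal G(\zeta)$, and of times between iterations, along which $a\to\bar a$ and $e/\delta\to\hat e$ pointwise. Then*

$$\limsup|M/\delta-\psi\cdot\hat e|\le\gamma,\qquad\limsup|N\langle M\rangle-\sigma^2(\bar a)|\le\gamma,$$

*and $\liminf N\langle M\rangle\ge\epsilon^*(1-\epsilon^*)\sum_i\alpha_i^2-\gamma$.*

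*Proof.* Let $J$ be large. Define $\alpha_i^J$ by restricting the sum in (4) to $|j|\le J$, and let $\kappa_j^J=\epsilon^*\sum_{i:j\in\langle i\rangle}\alpha_i^J$. By (5), $\kappa_j^J\le\kappa_j$, with equality for $|j|\le J-l$. Put

$$\xi_i=\frac{V_i}{N\pi_i}-\epsilon,\qquad \chi_j=\sum_{m=2}^r\frac{(-1)^m}{(m-1)!}\,\frac{F_{j,m}(0)\,\bar b_j^m}{n}\Big(\frac{F_{j,m}}{\hat F_{j,m}}-1\Big),$$

$$M=\sum_i\alpha_i^J\xi_i+\sum_{|j|\le J}\frac{\psi_j}{\bar b_j}\chi_j.$$

We reveal the erasures one at a time, and during that stage $V_i$ stands for its conditional expectation. We stop $M$ before any step that would take a clock $a_j$ or $b_j$ with $|j|\le J+l$ below $\bar a_j/2$ or $\bar b_j/2$, respectively. Then $M$ is a martingale with increments $O(1/N)$. Along the given sequence, the blocks involved eventually belong to the run, $b\to\bar b$ pointwise, and $M$ has not been stopped.

*The value.* By (11), $H_j/n-b_jh(b_j)=\chi_j+o(\delta)$. Also, $b_j-\epsilon B_j(a)=\frac1l\sum_{i:j\in\langle i\rangle}\xi_i\pi_i/a_j$. Hence

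$$e_j=\frac{\chi_j}{\bar b_j}+\frac{h'(\bar b_j)}{l\bar a_j}\sum_{i:\,j\in\langle i\rangle}\xi_i\bar\pi_i+o(\delta).$$

So $M=\sum_{|j|\le J}\psi_je_j+o(\delta)$. As $|\hat e_j|\le C\sqrt A$ and $\psi$ is summable, the first claim holds for large $J$.

*The variance.* Revealing the erasures contributes $\epsilon(1-\epsilon)\sum_i(\alpha_i^J)^2$ to $N\langle M\rangle$. This gives the third claim. There are $O(N)$ further relevant steps, and we compute the contribution of each up to $o(1/N)$. We write $\Delta$ for the change in one step.

A pull at $j$ selects block $i$ with probability $V_i/E_j$. Apart from centering, it then changes $M$ by $-(1+o(1))\alpha_i^J/(N\pi_i)$. Since $V_i=(1+o(1))\epsilon^* N\pi_i$ and $E_j=lNa_jb_j$, its contribution is

$$\epsilon^*\sum_{i:\,j\in\langle i\rangle}\frac{(\alpha_i^J)^2}{\pi_iE_j}-\frac{N(\kappa_j^J)^2}{E_j^2}\ \simeq\ \epsilon^*\sum_i(\alpha_i^J)^2\,\Delta\frac1{\pi_i}-\frac{(\kappa_j^J)^2}{l}\,\frac1{b_j}\,\Delta\frac1{a_j}. \tag{13}$$

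Now consider a push at $j$ with $|j|\le J$. Give $r$ sockets independent uniform marks, and let $D_b$ count the marks below $b$. Let $Y=D_{\bar b_j}\mathbf 1\{D_{\bar b_j}\ge2\}$ and

$$g_b(d)=\mathbb E[Y\mid D_b=d]=\sum_{m\ge2}\frac{(-1)^m}{(m-1)!}\Big(\frac{\bar b_j}{b}\Big)^md(d-1)\cdots(d-m+1).$$

The polynomial defines $g_b$ also for $b<\bar b_j$. Write $\nabla g_b(d)=g_b(d)-g_b(d-1)$.

Apart from centering and negligible terms, a push that hits a CN of degree $d$ changes $\chi_j$ by $-\nabla g_{b_j}(d)/n$. This is zero for $d=1$. By (11) and Lemma 3(a), the frequencies of the degrees $d\ge2$ are asymptotically those of $D_{b_j}$. The sum of $d\,\nabla g_{b_j}(d)$ over the CNs is therefore

$$n\bar b_j\big(\bar a_j+\bar b_jh'(\bar b_j)\big)+o(n)=n\bar b_j\kappa_j/\psi_j+o(n).$$

Thus the push contributes

$$\frac{\psi_j^2}{lr\bar b_j^2}\,\mathbb E\big[D_{b_j}\nabla g_{b_j}(D_{b_j})^2\big]\frac{|\Delta b_j|}{b_j}-\frac{\kappa_j^2}{l}\,\frac1{a_j}\,\Delta\frac1{b_j}. \tag{14}$$

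As $b$ decreases, $g_b(D_b)$ is the Doob martingale of $Y$. So the first terms of (14) sum to $\psi_j^2\operatorname{Var}(Y)/(lr\bar b_j^2)+o(1)$, where

$$\operatorname{Var}(Y)/r=\bar a_j\bar b_j+(r-1)\bar b_j^2-r\bar a_j^2\bar b_j^2.$$

Each of the negative terms in (13) and (14) has a sum that depends on the schedule. For $|j|\le J-l$, however, their coefficients agree by the criticality relation (5). Together they are increments of $-\kappa_j^2/(la_jb_j)$, so they telescope.

For each of the $O(l)$ remaining positions, the negative terms total at most $C\kappa_j^2/(\bar a_j\bar b_j)$ in absolute value. This is at most $C\psi_j^2$, because $\bar b_j\le\bar a_j\le(r-1)\bar b_j$. Up to an error that vanishes as $J\to\infty$, the limit of $N\langle M\rangle$ is therefore

$$\sum_i\alpha_i^2\Big(\frac{\epsilon^*}{\bar\pi_i}-\epsilon^{*2}\Big)+\frac1l\sum_j\Big[\psi_j^2\Big(\frac{\bar a_j}{\bar b_j}+r-1-r\bar a_j^2\Big)-\frac{\kappa_j^2}{\bar a_j\bar b_j}+\kappa_j^2\Big]. \tag{15}$$

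By (4) and (5), $\epsilon^*\sum_i\alpha_i^2/\bar\pi_i=\frac1l\sum_j\kappa_j\phi_j/\bar a_j$. In particular, all series converge absolutely. At each position,

$$\frac{\kappa\phi}{\bar a}+\frac{\bar a\psi^2}{\bar b}-\frac{\kappa^2}{\bar a\bar b}=-\phi\psi,\qquad (r-1-r\bar a^2)\psi^2=(1-\bar b)(1+\bar a)\phi\psi-\bar a^2\psi^2.$$

The second identity uses $(r-1)(1-\bar a)=(1-\bar b)h'(\bar b)$. These identities turn (15) into (6). ∎

### C. One Stall and Two Stalls

We first dispose of small residuals. Put $\varphi_N=N^{2-l}\ln^4N$.

**Lemma 5.** *Except with probability $O(\varphi_N)$, every set $U$ of at most $N^{2/3}$ VNs in a given stretch of $6R$ blocks meets at least $|U|/4$ CNs exactly once.*

*Proof.* Expose the edges of a set of size $k$ one at a time. Each lands on a CN already met with conditional probability at most $Ck/N$. A violating set needs at least $(l-\frac14)k/2$ such repeats.

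For $k=1$ this is impossible. For $k=2$ it takes $l$ repeats, which contributes $O(R^2N^{2-l})$ to the union bound. Size $k\ge3$ contributes at most $[CR(k/N)^{l/2-9/8}]^k$. The bracket is at most $N^{-1/9}$, and $3(l/2-9/8)>l-2$. So these terms sum to $o(N^{2-l})$. ∎

Call the stall $S_u$ *clean* if the run $[u,u+R\rangle$ ends with $a_j\ge a_-$ for $u+R/4\le j\le u+R$. Clean stalls $S_v'$ are defined symmetrically. Let $s=\Pr(S_0)$ and

$$q=\Pr\{\mathcal K[0,5R]\ne\emptyset\}+\Pr\{S_0\text{ occurs and is not clean}\}.$$

**Proposition 1.** *We have $\sigma^2>0$. With $z=\sqrt N\delta/\sigma$,*

$$e^{-(1+o(1))z^2/2}\le s\le e^{-(1-o(1))z^2/2}+O(\varphi_N),\qquad q\le e^{-(1-o(1))z^2}+O(\varphi_N).$$

*Proof.* **Upper bound on $s$.** Fix $v>\max(\sigma^2,0)$. Take $\zeta^2=A\delta^2$ with $A>1/v$. Consider the run $[0,R\rangle$ on $\mathcal G(\zeta)$ and the event of Lemma 5, and suppose that $S_0$ occurs.

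Let $U_k$ be the part of the residual in blocks $0,\dots,k$. A usable CN that meets $U_k$ exactly once must meet $U_{k+l-1}\setminus U_k$. Hence $|U_{k+l-1}|\ge(1+\frac1{4l})|U_k|$ as long as $|U_k|\le N^{2/3}$. So some block $i=O(\ln N)$ has $V_i\ge N^{0.6}$.

Position $i$ is then live, and $b_i\le Ca_i$ gives $x_i\ge cN^{-0.2}$, with $x$ as in Lemma 3(c). If $x\le\eta$ held up to position $R/8$, then (2) would give $x_i\le C\zeta+e^{-cR}$, a contradiction. The first position $j_0$ with $x_{j_0}>\eta$ therefore satisfies $j_0\le R/8$.

Shift $j_0$ to the origin. By Lemma 3(c), every pointwise limit of such profiles as $N\to\infty$ is a subsolution at $\epsilon^*$, and so lies in $\mathcal F$.

Fix a small $\gamma>0$. For $\bar a\in\mathcal F$, take the martingale of Lemma 4. There is a neighborhood of $\bar a$ such that, for large $N$, a shifted profile in that neighborhood forces

$$M\ge(1-2\gamma)\delta,\qquad N\langle M\rangle\le v \tag{16}$$

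at the end of the run. Otherwise a sequence of outcomes with $x\to\bar a$ would contradict Lemmas 2(i) and 4. Here Lemma 2(i) is applied to the perturbation equal to $x-T_\epsilon(x)$ at usable positions and zero elsewhere. At each fixed position, it eventually agrees with $e$ in (12).

Finitely many of these neighborhoods cover $\mathcal F$, and for large $N$ they contain every possible shifted profile. Apply Freedman's inequality and take a union over the neighborhoods and over $j_0$. Since $\ln R=o(N\delta^2)$,

$$s\le\exp\big(-((1-2\gamma)^2-o(1))N\delta^2/(2v)\big)+O(\varphi_N). \tag{17}$$

In particular, $Rs\to0$.

**Upper bound on $q$.** In the situation above, the stall is clean. Indeed, by compactness there is a $J$ with $\bar a_J>a_-+c$ for all $\bar a\in\mathcal F$. So the clocks $a_j$ at the $l$ positions starting from $j_0+J$ end above $a_-$, and hence were above $a_-$ throughout. Suppose a clock further right is the first there to fall below $a_-$. Lemma 3(b) gives $a_j\ge f_\epsilon(a_-)-C\zeta>a_-$ after that iteration, a contradiction. Thus an unclean stall requires $\mathcal G(\zeta)$ or the event of Lemma 5 to fail.

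Next, consider the run $[0,5R]$ on the same two events. A nonempty residual has more than $N^{2/3}$ VNs, so $\max_jx_j>\eta$ as before. Let $j_0$ and $j_1$ be the first and last positions where $x_j>\eta$. The preceding argument applies at $j_0$, and its mirror image applies at $j_1$.

Critical fronts tend to $a_+>\eta$, so $j_1-j_0\to\infty$. The two martingales $M$ and $M'$ therefore never move at the same step, and both satisfy (16). Hence $M+M'\ge2(1-2\gamma)\delta$ and $N\langle M+M'\rangle\le2v$. Freedman's inequality and a union bound give

$$q\le\exp\big(-((1-2\gamma)^2-o(1))N\delta^2/v\big)+O(\varphi_N). \tag{18}$$

**A barrier.** Fix $\bar a\in\mathcal F$ and $A$, and consider the run $[-R,R\rangle$ on $\mathcal G(\zeta)$ with $\zeta^2=A\delta^2$. Let $\tau$ be the end of the first iteration after which $a_0\le\bar a_0$, or $\infty$ if there is none.

Apply Lemma 1(d) to a sequence $g$ that equals $-1$ away from $0$ and is large at $0$. Adding a multiple of $\phi$ to $-y$ gives a bounded $w$ with $w_0=0$ and $w-Pw\ge1$ away from $0$. Let $\underline a=\bar a-A'\delta w$. If $A'$ is large enough, (3) gives

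$$T_\epsilon(\underline a_+)_j\ge\underline a_j+C\zeta\qquad(j\ne0),$$

where $C$ is the constant of Lemma 3(b).

Far to the left $w_j\ge1/2$, while $\bar a_j=o(\delta)$ for $j<-R$. So initially $a_j\ge\underline a_j$ for all $j<R+l$. By Lemma 3(b), every iteration before $\tau$ preserves this. The iteration at $\tau$ moves $a_0$ by only $O(1/N)$. Hence $a\ge\bar a-O(\delta)$ on these positions up to and including time $\tau$.

If $\tau=\infty$, block $0$ keeps at least $cN$ erasures. By (M), some $S_u$ with $-R\le u\le0$ then occurs. Thus

$$\Pr\big(\mathcal G(\zeta)\cap\{\tau=\infty\}\big)\le(R+1)s. \tag{19}$$

If $\tau<\infty$, Lemma 2(ii) applies to the clocks at time $\tau$ by (12). Lemma 4 then applies at that time too, with $\psi\cdot\hat e\le1$.

Since $Rs\to0$, outcomes in $\mathcal G(\zeta)$ with $\tau<\infty$ exist for large $N$. The last two claims of Lemma 4 therefore give

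$$\sigma^2(\bar a)\ge\epsilon^*(1-\epsilon^*)\sum_i\alpha_i^2>0.$$

Letting $v\downarrow\sigma^2$ and $\gamma\downarrow0$ in (17) and (18) proves the upper bounds.

**Lower bound on $s$.** Now put $v=\sigma^2(\bar a)$ and fix $\gamma\in(0,1/10)$. Choose $A$ large in terms of $v$, and then choose $M$ in Lemma 4 with sufficient accuracy. On $\mathcal G(\zeta)\cap\{\tau<\infty\}$, for large $N$,

$$M_\tau\le(1+\gamma)\delta,\qquad |N\langle M\rangle_\tau-v|\le\gamma v. \tag{20}$$

Stop $M$ at $\tau$, or as soon as $N\langle M\rangle>(1+\gamma)v$. Let $\theta=(1+4\gamma)N\delta/v$, and define a probability measure $Q$ by the density

$$\Lambda=\prod\frac{e^{\theta\Delta M}}{\mathbb E[e^{\theta\Delta M}\mid\text{past}]}.$$

We have $\theta\Delta M=O(\delta)$. Expanding each factor shows that the final values satisfy

$$\ln\Lambda=\theta M-(\tfrac12+o(1))\theta^2\langle M\rangle,\qquad \mathbb E\Lambda^2\le e^{CN\delta^2/v},$$

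where $C$ is an absolute constant. By the Cauchy-Schwarz inequality and the choice of $A$, $Q(\mathcal G(\zeta))\to1$.

Under $Q$, the process $M$ has drift $(1+o(1))\theta\langle M\rangle$. Its martingale part has variance $O(1/N)=o(\delta^2)$. So $M=\theta\langle M\rangle+o(\delta)$ with $Q$-probability tending to one. This is incompatible with (20), because $(1+4\gamma)(1-\gamma)>1+2\gamma$.

With $Q$-probability tending to one, therefore, $\mathcal G(\zeta)$ holds, $\tau=\infty$, and $\ln\Lambda\le(1+C\gamma)N\delta^2/(2v)$. By (19),

$$(R+1)s\ge(1-o(1))\exp\big(-(1+C\gamma)N\delta^2/(2v)\big).$$

Since $\gamma$ and $\bar a$ were arbitrary, the lower bound follows. ∎

## V. Finite-Length Scaling Under Full BP and Window Decoding

We now assume (7). Proposition 1 gives $s=e^{-(1+o(1))z^2/2}$ and $q=o(s)$.

### A. Persistence of Clean Stalls

Stalls are defined through short runs. We show that a decoder with more CNs almost never overcomes a clean stall unless the opposite wave reaches it.

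**Lemma 6.** *Fix $u,v$ with $v-u\le N^l$. Except with probability $e^{-cR}$, the following hold.*

*(a) If $v\ge u+R$ and $S_u$ is a clean stall, then $\mathcal K[u,v\rangle$ meets block $u$.*

*(b) If $v\ge u+5R$ and $S_u$, $S_v'$ are clean stalls, then $\mathcal K[u,v]$ meets blocks $u$ and $v$. It has $(\epsilon^*a_+^l+o(1))N$ VNs in each block of $[u+R,v-R]$.*

*Proof.* We prove (b), using $\mathcal G(\zeta)$ with $N\zeta^2=R$. First exhaust the positions usable in $[u,u+R\rangle$ and in $\langle v-R,v]$, with their default schedules. These two parts do not interact, and they reproduce the clocks $a_j$ of the two short runs. Suppose both stalls are clean.

Let $d(j)=\min(|j-u|,|j-v|)$, and call a usable position *inner* if $d(j)>R/2$. Continue peeling until a degree-one CN appears at a usable position that is not inner, or an inequality of Lemma 3 fails, or the run ends.

Until then, all pulls are at inner positions. By Lemma 3(b) and $f_\epsilon(a_-)\ge a_-+c$, the clocks $a_j$ within distance $2l$ of an inner position stay at least $a_-$.

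At a push at $k$, the number of sockets in degree-two CNs is $nb_k^2h'(b_k)+o(n)$, by (11) and Lemma 3(a). Also $a_k\ge h(b_k)-o(1)$ and $b_k\ge\epsilon a_-^{l-1}-o(1)$. By (9), the push creates a degree-one CN with probability at most

$$\frac{b_kh'(b_k)}{h(b_k)}+o(1)\le\frac{\rho+o(1)}{l-1}.$$

Each iteration thus consumes one degree-one CN and creates at most $\rho+o(1)$ in expectation, all within distance $l$.

Choose $c_0>0$ with $\rho e^{c_0l}<1$. Give each usable degree-one CN at position $j$ the weight $e^{-c_0d(j)}$. The total weight is a nonnegative supermartingale that starts below $CNe^{-c_0R}$. A CN at a position that is not inner has weight at least $e^{-c_0R/2}$. The probability that one appears is therefore at most $CNe^{-c_0R/2}$.

If none appears and $\mathcal G(\zeta)$ holds, the run ends without further changes to blocks $u$ and $v$. At inner positions, $a_j=T_\epsilon(a)_j+O(\zeta)$. By (10), $a_j=a_++o(1)$ when $d(j)\ge R-l$. Lemma 3(a) now gives the sizes of the blocks.

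The proof of (a) is the same, with one short run and $d(j)=j-u$. The clocks $a_j$ at the unusable positions remain equal to $1$. ∎

### B. Frame Error Probability

The event $S_u$ depends only on the bijections and erasures with indices in $[u,u+R]$. Let $A_u$ be the event that $S_u$ occurs and none of $S_{u-R},\dots,S_{u-1}$ does. Then $\Pr(A_u)=p$.

Suppose $S_0$ occurs. Then either some $A_k$ with $-R\le k\le0$ occurs, or some $S_k$ with $-2R\le k<-R$ does. The latter events are independent of $S_0$. Hence $p\le s\le(R+1)p+Rs^2$. Since $Rs\to0$, we obtain $s=O(Rp)$ and

$$p=e^{-(1+o(1))z^2/2}.$$

Let $G(u)=\Pr\{X>u\}$. For $u>2R+1$, the event $A_u$ is independent of $\{X>u-2R-1\}$. Their intersection differs from $\{X=u\}$ only if $S_u$ and some $S_k$ with $u-2R\le k<u-R$ both occur. So

$$\Pr\{X=u\}=pG(u-2R-1)+O(Rs^2)=pG(u-1)+O(R^3p^2).$$

For $u\le2R+1$ we have $G(u)=1-O(R^2p)$. Solving the recursion gives, uniformly in $u$,

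$$G(u)=e^{-pu}+O(R^3p),\qquad \Pr\{X=u\}=pe^{-pu}+O(R^3p^2), \tag{21}$$

where the second formula requires $u>2R+1$. By symmetry, the same holds for the stalls $S_v'$.

Define

$$\mathcal E=\{X\le L-W\}\cup\{L-W<X\le L,\ \text{and } S_v'\text{ occurs for some }v\in(X+5R,L]\}.$$

Suppose decoding fails and $X>L-W$. By (M), the first $L-W$ windows succeed, so $\mathcal K[L-W+1,L]\ne\emptyset$. If $u$ and $v$ are its first and last blocks, then $S_u$ and $S_v'$ occur. Hence either $\mathcal E$ occurs or $\mathcal K[u,u+5R]\ne\emptyset$.

Conversely, suppose $\mathcal E$ occurs, all stalls in $[1,L]$ are clean, and Lemma 6 holds for all pairs in $[1,L]$. Then decoding fails. For $L\le N^l$, it follows that

$$P_{\mathsf f}^{(L,W)}=\Pr(\mathcal E)+O(Lq)+O(L^2e^{-cR}). \tag{22}$$

The event $\{X=x\}$ is independent of the stalls $S_v'$ with $v>x+5R$. Therefore

$$\Pr(\mathcal E)=1-G(L-W)+\sum_{x=L-W+1}^L\Pr\{X=x\}\big[1-G((L-x-5R)_+)\big].$$

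Let $\lambda=pL$ be bounded and $L\ge R^3$. By (21), the sum equals

$$\int_{L-W}^Lpe^{-px}\big(1-e^{-p(L-x)}\big)\,\mathrm dx+O(R^3p\lambda).$$

Evaluating the integral gives

$$\Pr(\mathcal E)=1-(1+pW)e^{-\lambda}+O(R^3p\lambda)+O(R^3p)\,\mathbf 1\{W<L\}. \tag{23}$$

*Proof of Theorem 1.* Only (8) remains. By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

In the first case, the main term of (23) is at least a positive constant times $\lambda^2+p(L-W)$. Every fixed positive power of $1/p$ is much larger than $R^3$, so both error terms in (23) are negligible. Moreover,

$$Lq\le Lp^{2-o(1)}+O(L\varphi_N)=o(\lambda^2)+O(L\varphi_N).$$

Now (22) gives (8).

In the second case, the bracket in (8) tends to $1$. Fix $\lambda_0$ and let $L'=\lceil\lambda_0/p\rceil$. A stopping set in the first $L'$ blocks defeats the decoder for every $W$, so $P_{\mathsf f}^{(L,W)}\ge P_{\mathsf f}^{(L',L')}$. By (7), $L'\varphi_N\to0$. The first case shows that $P_{\mathsf f}^{(L',L')}\to1-(1+\lambda_0)e^{-\lambda_0}$. Letting $\lambda_0\to\infty$ completes the proof. ∎

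*Proof of Corollary 1 for the FER.* By (M), the FER is at most $Ls$. It is at least $P_{\mathsf f}^{(L,L)}$, and it is nondecreasing in $\epsilon$.

In (a), for $\vartheta<1$ or $\vartheta$ slightly above $1$, condition (7) holds, and both $p$ and $s$ equal $L^{-\vartheta^2+o(1)}$. If $\vartheta<1$, then $pL\to\infty$ and the second case above applies. If $\vartheta>1$, then $Ls\to0$. Larger $\vartheta$ follow by monotonicity.

In (b), let $W<L$. By Lemma 6(a), a clean stall at block $1$ causes failure, up to the exceptional event of that lemma. So the FER lies between $s-q-e^{-cR}$ and $Ls$. For $W=L$, clean stalls $S_1$ and $S_L'$ are independent, and Lemma 6(b) applies to them. For the upper bound, consider the first and last blocks of the residual. We obtain

$$(s-q)^2-e^{-cR}\le P_{\mathsf f}^{(L,L)}\le L^2s^2+Lq.$$

Both bounds are $e^{-(1+o(1))z^2}$.

The FER in (c) follows from (22) and (23), since $Lq\to0$. ∎

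### C. Bit and Block Error Probability

It remains to prove the last two claims of Corollary 1(c). Let $X'$ be the last $v\le L$ for which $S_v'$ occurs. By (M), $\mathcal K[1,L]$ lies in the blocks $X,\dots,X'$. It is therefore $\mathcal K[X,X']$, or empty if $X>X'$.

With probability $1-o(1)$, all stalls in $[1,L]$ are clean and Lemma 6 holds for all pairs. All but $O(R)$ of the blocks between $X$ and $X'$ then contain $(\epsilon^*a_+^l+o(1))N$ erasures.

Fix $x\in(0,1)$. A stall within distance $2R$ of block $\lfloor xL\rfloor$ has probability $o(1)$, and the stalls further away on its two sides are independent. By (21), this block lies between $X$ and $X'$ with probability

$$(1-e^{-\lambda x})(1-e^{-\lambda(1-x)})+o(1).$$

Integrating over $x$ gives the block error rate $1+e^{-\lambda}-2(1-e^{-\lambda})/\lambda+o(1)$. Multiplying by $\epsilon^*a_+^l$ gives the bit error rate. ∎

## VI. Conclusion

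In the regime of Theorem 1, a single stall rate determines the waterfall of the semi-structured SC-LDPC ensemble under both full BP and window decoding. The dependence on $L$ and $W$ is the one proposed in [8], including for $d_{\mathsf v}=3$. The exponent of the stall rate is Gaussian, with the variance (6). Above the error floor, full BP decoding fails only when both waves stall, and two nearby stalls are as costly in the exponent as two distant ones. A single stall before the last window defeats the window decoder.

We determined $p$ only up to a factor $e^{o(z^2)}$. The theorem therefore neither confirms nor refutes the Ornstein-Uhlenbeck prefactor of [7]. We expect the true prefactor to depend on whether the critical fronts are isolated. Windows of fixed size and a limited number of iterations also remain outside our analysis.
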